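# THE NUMBER OF ROBUST STATIONARY POINTS OF A POLYNOMIAL FUNCTION ON THE UNIT SIMPLEX

Claude

*Autonomous unpublished manuscript*

**Abstract** Robust stationary points were introduced to reduce the multiplicity of stationary points of a function $f$ from the unit simplex $S^{n-1}$ into $R^n$. We ask how many of them there can be. If $f$ is a polynomial function of fixed degree, its stationary points form at most exponentially many connected components. We prove that, for every fixed degree $d\ge2$, the largest number of components of the set of robust stationary points is $(n!)^{1+o(1)}$. This order is attained by quadratic functions having only finitely many robust stationary points. As a consequence, a three-person game with $n$ strategies per player can have a finite set of at least $(n!)^{1-o(1)}$ proper equilibria. Degree two is necessary, since for an affine function there are at most $(12n)^{n/2}$ components. If $f(x)=Ax$ with $A$ nonsingular and $n\ge3$, the robust stationary points are finite in number, and there are at most $(18\log n)^{2n}$ of them.

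**Keywords:** Robust stationary point, variational inequality, proper equilibrium, polynomial function, number of solutions.

## 1 Introduction

Let $N=\{1,\dots,n\}$ and consider the unit simplex

$$S^{n-1}=\{x\in R^n_+\mid \textstyle\sum_{i\in N}x_i=1\}.$$

A point $x^*\in S^{n-1}$ is a stationary point of a function $f:S^{n-1}\to R^n$ if $(x^*-x)^Tf(x^*)\ge0$ for all $x\in S^{n-1}$. There may be a continuum of such points. To select among them, Yang [12] defined robust stationary points, in analogy with the proper equilibria of Myerson [9]. They are the limits of interior points in which a coordinate with a lower value of $f$ is negligible compared with every coordinate with a higher value. Yang proved that every continuous function has one. Van der Laan, Talman and Yang [7] extended the concept to polytopes.

Robustness depends on the full ranking of the components of $f$. For this reason the algorithm of [12] has $n!$ rays and moves through cones over the faces of a permutohedron, whereas the simplex itself has only $2^n-1$ faces. Each example in [12] has a single robust stationary point. This raises the question whether the number $n!$ belongs only to the method or also to the solution set. Can a continuum of stationary points break up into about $n!$ isolated robust ones?

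The question needs a bound on the complexity of $f$. Let $M_d(n)$ be the largest number of connected components of the set of robust stationary points, over all $f$ whose components are polynomials of degree at most $d$. The stationary points of such a function form at most $(50(d+1))^n$ components. We prove that there is a constant $C$ such that, for all $d\ge2$ and all large $n$,

$$\frac{n!}{(C\log^5n)^n}\le M_d(n)\le n!\,(250d)^n. \tag{1.1}$$

The lower bound is attained by a quadratic function with finitely many robust stationary points. Hence the refinement can increase the number of components from exponential to factorial.

Affine functions behave differently. We show that $M_1(n)\le(12n)^{n/2}$, so $M_d(n)=(n!)^{1+o(1)}$ holds exactly for the degrees $d\ge2$. For a nonsingular matrix we obtain finiteness and the bound $(18\log n)^{2n}=(n!)^{o(1)}$, even when the stationary points form a continuum. We do not determine the exact order of growth in the affine case.

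The maximal number of Nash equilibria has been studied extensively (see McKelvey and McLennan [8], von Stengel [11], and Ickstadt, Theobald and von Stengel [5]). These papers count regular equilibria or equilibria of nondegenerate games, where refinement has little to do. For proper equilibria the computational complexity has been studied by Hansen and Lund [4] and Zhang et al. [13]. The result closest to ours is that of Jansen [6], who used rankings to show that the proper equilibria of a bimatrix game form a finite union of polytopes. Counting rankings gives a factorial upper bound. We know of no earlier superexponential lower bound for a fixed degree or a fixed number of players, and of no earlier improvement on the count of rankings in the affine case.

The paper is arranged as follows. Section 2 recalls the definition and proves the upper bound in (1.1). Section 3 constructs the quadratic function. Section 4 treats affine functions. Section 5 gives examples and the application to three-person games.

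## 2 Robust stationary points and an upper bound

In this section we recall the concept from [12] and bound the number of components. Throughout, $n\ge2$, logarithms are natural, and $e$ denotes a vector of ones. We call $f_i(x)$ the payoff of the coordinate $x_i$.

**Definition 2.1** *Let $0<\theta<1$. A point $x\in S^{n-1}$ is $\theta$-robust for $f$ if*

*(1) all coordinates of $x$ are positive;*

*(2) $x_k\le\theta x_l$ whenever $f_k(x)<f_l(x)$.*

*A robust stationary point of $f$ is a limit of $\theta_t$-robust points with $\theta_t\to0$.*

We write $X(\theta)$ for the set of $\theta$-robust points and $\mathcal R(f)$ for the set of robust stationary points. The sets $X(\theta)$ shrink as $\theta$ decreases, and $\mathcal R(f)$ is the intersection of their closures.

We use the following result of Basu, Pollack and Roy [2].

**Lemma 2.2** *Partition $R^k$ according to the signs of $s$ real polynomials of degree at most $d\ge1$. The parts have altogether at most*

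$$\sum_{j=0}^k\binom sj4^j\,d(2d-1)^{k-1}\le5^s(2d)^k$$

*connected components.*

The same bound then holds for any union of parts. The stationary points are described by the $2n$ inequalities $x_i\ge0$ and $f_i(x)\le x^Tf(x)$. They therefore form at most $(50(d+1))^n$ components.

**Theorem 2.3** *For all $d\ge1$ we have $M_d(n)\le n!\,(250d)^n$.*

Proof: Fix an ordering $i_1,\dots,i_n$ of $N$. A point $x$ with $e^Tx=1$ lies in $X(\theta)$ and satisfies $x_{i_1}\ge\dots\ge x_{i_n}$ if and only if $x_{i_n}>0$ and, for every $s<n$, one of the following holds:

- $f_{i_s}(x)=f_{i_{s+1}}(x)$ and $x_{i_{s+1}}\le x_{i_s}$;
- $f_{i_s}(x)>f_{i_{s+1}}(x)$ and $x_{i_{s+1}}\le\theta x_{i_s}$.

This involves the signs of $3n-2$ polynomials in $n-1$ variables. By Lemma 2.2, the set $X(\theta)$ has at most $M=n!\,(250d)^n$ components.

If $\mathcal R(f)$ had more than $M$ components, it would split into $M+1$ disjoint nonempty compact sets. Choose disjoint open neighborhoods of these sets. For small $\theta$, compactness shows that $X(\theta)$ lies in the union of the neighborhoods. It also meets each of them, which is a contradiction. □

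The factor $n!$ comes from the ranking. Suppose that (2) is weakened, as for perfect equilibria, to the condition that $x_k\le\theta$ whenever $f_k(x)$ is not maximal. Then it suffices to fix one index with maximal payoff, and the same proof gives at most $n(250d)^n$ components.

## 3 A quadratic function with many robust stationary points

In this section we prove the lower bound in (1.1). We first show that polynomial equations can be imposed on the small coordinates of a $\theta$-robust point. The use of indifference conditions to encode equations is familiar from Datta [3].

**Definition 3.1** *A system consists of free variables $u\in R^r$, positive variables $y\in R^q$, equations $P_k(u,y)=0$ for $k=1,\dots,m$, and payoffs $g_1(y),\dots,g_q(y)$. All $P_k$ and $g_a$ are polynomials of degree at most two. The size of the system is $m+q+r+2$.*

*A $\theta$-solution is a pair $(u,y)$ with $y>0$ that solves the equations and satisfies $y_a\le\theta y_b$ whenever $g_a(y)<g_b(y)$. The limit set $Z$ consists of all $u^*$ such that $(u^*,0)$ is a limit of $\theta_t$-solutions with $\theta_t\to0$.*

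**Lemma 3.2** *If a system of size at most $n$ has a finite limit set $Z$, then there is a function $f$ of degree at most two on $S^{n-1}$ with $|Z|\le|\mathcal R(f)|\le|Z|+1$.*

Proof: By adding equations $0=0$ we may assume that the size is $n$. Name the coordinates of $x\in S^{n-1}$ as

$$x=(x_0;\ v_0,\dots,v_m;\ w_1,\dots,w_r;\ y_1,\dots,y_q).$$

Put $c=1/(2n)$. Choose $\eta>0$ such that $\eta|u_a|<c$ for all $u\in Z$ and all $a$, and let $u(x)=(w-ce)/\eta$. Define $f$ by the following table.

| coordinate | payoff |
|---|---|
| $x_0$ | $h(x)=C_1\sum_{k=0}^m(v_k-c)^2$ |
| $v_0,\ w_1,\dots,w_r$ | $0$ |
| $v_k$ for $k\ge1$ | $P_k(u(x),y)$ |
| $y_a$ | $g_a(y)-C_0$ |

Here $C_0$ is so large that the payoffs of the $y_a$ are negative on $S^{n-1}$. The constant $C_1>0$ is so large that $C_1c^2/4$ exceeds every payoff in the last three rows on $S^{n-1}$.

Let $x$ be $\theta$-robust with $\theta\le c/2$. Suppose first that $h(x)>0$. Then $v_0\le\theta x_0\le c/2$, so $h(x)\ge C_1c^2/4$. Thus $x_0$ has the strictly largest payoff, and all other coordinates are at most $\theta$.

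Suppose next that $h(x)=0$. Then all $v_k$ equal $c$, so by condition (2) their payoffs coincide. This means that $P_k(u(x),y)=0$ for all $k$. Hence $(u(x),y)$ is a $\theta$-solution, and $y_a\le\theta v_0$ for all $a$.

It follows that a robust stationary point is either the vertex $x_0=1$ or a point with

$$v=ce,\qquad w=ce+\eta u^*,\qquad y=0,\qquad u^*\in Z. \tag{3.1}$$

Conversely, let $\theta_t$-solutions $(u^t,y^t)$ converge to $(u^*,0)$, with $\theta_t\to0$. Put $v=ce$, $w=ce+\eta u^t$ and $y=y^t$, and let $x_0$ make the sum equal to one. The coordinates $x_0,v_k,w_a$ have payoff zero and positive limits. The coordinates $y_a$ have negative payoffs and tend to zero. For large $t$ these points are therefore $\theta'_t$-robust with $\theta'_t\to0$, and they converge to (3.1). □

We now describe the system. Almost all of its variables are arranged in chains. Each variable in a chain will be forced to tie in payoff with one of $L$ reference pairs, and so to choose a digit. The tie multiplies or divides the end of the chain by a prime belonging to that digit. A small number of free variables record the resulting products.

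Let $K,L,T$ be positive integers. There are layers $\ell=1,\dots,K$, digits $j=1,\dots,L$, and chains $i=1,\dots,KT$. The chains are divided into $T$ groups of $K$ chains each. Put $B_\ell=(3L)^\ell$ and choose distinct primes $p_{\ell j}$.

The positive variables are $\varepsilon$, $y_{\ell i}$, $a_{\ell j}$ and $b_{\ell j}$. We abbreviate

$$y_{0i}=\varepsilon,\qquad\lambda_{\ell j}=p_{\ell j}b_{\ell j}.$$

The payoffs are as follows.

| variable | payoff |
|---|---|
| $\varepsilon$ | $0$ |
| $y_{\ell i}$ | $y_{\ell-1,i}\,y_{\ell i}-\ell$ |
| $a_{\ell j}$ and $b_{\ell j}$ | $\lambda_{\ell j}-\ell$ |

There is a free variable $u_G$ for each group $G$. The equations are

$$a_{\ell j}=\varepsilon^{(2j-1)B_\ell},\qquad b_{\ell j}=\varepsilon^{2jB_\ell}\qquad\text{for all }\ell,j, \tag{3.2}$$

$$\sum_iy_{\ell-1,i}\,y_{\ell i}=\sum_j\mu_{\ell j}\lambda_{\ell j}\qquad\text{for all }\ell, \tag{3.3}$$

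$$\prod_{i\in G}y_{Ki}=u_G\,\varepsilon^\sigma\qquad\text{for all }G. \tag{3.4}$$

The integers $\mu_{\ell j}\ge0$ and $1\le\sigma\le KB_{K+1}$ will be chosen later.

To make these equations quadratic, we compute the powers and products by successive multiplications. Each multiplication uses one auxiliary free variable and one equation. Every auxiliary variable is then a monomial of positive degree in the positive variables. By repeated squaring, each of the $2KL+1$ powers of $\varepsilon$ takes $O(K\log(3L))$ multiplications. The size of the system is therefore at most

$$K^2T+C_2\big(KT+K^2L\log(3L)\big) \tag{3.5}$$

for an absolute constant $C_2$.

An *array* $J$ assigns a digit $J(\ell,i)$ to every layer and chain. Given $J$ and $\varepsilon$, and using (3.2), define

$$y^J_{0i}=\varepsilon,\qquad y^J_{\ell i}=\lambda_{\ell,J(\ell,i)}/y^J_{\ell-1,i}.$$

Then $y^J_{\ell i}=\gamma_{\ell i}\,\varepsilon^{\omega_{\ell i}}$ with constants $\gamma_{\ell i}>0$, where

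$$\omega_{0i}=1,\qquad\omega_{\ell i}=2J(\ell,i)B_\ell-\omega_{\ell-1,i},\qquad\gamma_{Ki}=\prod_{\ell=1}^Kp_{\ell,J(\ell,i)}^{\,(-1)^{K-\ell}}.$$

Since $2LB_\ell<B_{\ell+1}$, induction on $\ell$ gives

$$0<\omega_{\ell-1,i}<B_\ell,\qquad(2J(\ell,i)-1)B_\ell<\omega_{\ell i}<2J(\ell,i)B_\ell. \tag{3.6}$$

**Lemma 3.3** *The limit set $Z$ of this system is finite.*

Proof: Take a sequence of $\theta_t$-solutions whose positive variables tend to zero. We claim that, along a subsequence, $y_{\ell i}=y^J_{\ell i}$ for all $\ell$ and $i$, with one fixed array $J$.

Suppose that this has been achieved for the layers before $\ell$. Put $h_i=y_{\ell-1,i}\,y_{\ell i}$. Pass to a subsequence along which every ratio $h_i/\lambda_{\ell j}$ converges in $[0,\infty]$. Say that $i$ is attached to $j$ if this limit is finite and positive. The $\lambda_{\ell j}$ have different orders in $\varepsilon$, so $i$ is attached to at most one digit.

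If $i$ is attached to $j$, then $y_{\ell i}$ is of exact order $\varepsilon^{2jB_\ell-\omega_{\ell-1,i}}$. By (3.2) and (3.6) we eventually have

$$b_{\ell j}<y_{\ell i}<a_{\ell j}.$$

Now $h_i<\lambda_{\ell j}$ would imply $y_{\ell i}\le\theta_tb_{\ell j}$, and $h_i>\lambda_{\ell j}$ would imply $a_{\ell j}\le\theta_ty_{\ell i}$. Hence eventually $h_i=\lambda_{\ell j}$ exactly.

Let $\nu_j$ be the number of chains attached to $j$. Equation (3.3) becomes

$$\sum_{i\text{ unattached}}h_i=\sum_j(\mu_{\ell j}-\nu_j)\lambda_{\ell j}.$$

Suppose that some chain is unattached. Then the left side is positive, so there is a least $j$ with $\mu_{\ell j}\ne\nu_j$. Divide both sides by $\lambda_{\ell j}$. The right side tends to the nonzero number $\mu_{\ell j}-\nu_j$. On the left, each term is positive and tends to $0$ or $\infty$, so the sum tends to $0$ or $\infty$. This is a contradiction. Thus every chain is attached, and the claim follows by induction.

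Along the final subsequence, every free variable is a constant times an integer power of $\varepsilon$. Both the constant and the exponent are determined by $J$. Each array therefore accounts for at most one point of $Z$. □

Call an array $J$ *feasible* if each digit $j$ occurs exactly $\mu_{\ell j}$ times in layer $\ell$, for every $\ell$, and $\sum_{i\in G}\omega_{Ki}=\sigma$ for every group $G$.

**Lemma 3.4** *For every feasible array there is a point of $Z$ with $u_G=\prod_{i\in G}\gamma_{Ki}$ for all $G$.*

Proof: For small $\varepsilon>0$, define $a$ and $b$ by (3.2), put $y=y^J$, and give $u_G$ the stated value. By feasibility, (3.3) and (3.4) hold.

Assign the label $(\ell,j)$ to $a_{\ell j}$, to $b_{\ell j}$, and to every $y_{\ell i}$ with $J(\ell,i)=j$. All variables with this label have payoff $\lambda_{\ell j}-\ell$. For small $\varepsilon$ these payoffs are negative and strictly decrease in the lexicographic order of the labels.

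By (3.6), a variable with label $(\ell,j)$ is a constant times a power of $\varepsilon$ with integer exponent in $[(2j-1)B_\ell,\,2jB_\ell]$. These intervals lie above $1$, are disjoint, and increase in the same lexicographic order. We thus have a $\theta$-solution with $\theta=O(\varepsilon)$. As $\varepsilon\to0$, the positive and auxiliary variables tend to zero, while the $u_G$ stay fixed. □

**Theorem 3.5** *There is a constant $C$ such that, for all large $n$, some function $f$ of degree at most two on $S^{n-1}$ has a finite set $\mathcal R(f)$ with*

$$|\mathcal R(f)|\ge\frac{n!}{(C\log^5n)^n}.$$

Proof: The digits of one group can be chosen in $L^{K^2}$ ways. By (3.6), the sum $\sum_{i\in G}\omega_{Ki}$ is an integer between $1$ and $KB_{K+1}$. Let $\sigma$ be its most frequent value. Then at least $\big(L^{K^2}/(KB_{K+1})\big)^T$ arrays have the sum $\sigma$ in every group. The table of multiplicities of the digits in the layers takes at most $(KT+1)^{KL}$ values. Let $(\mu_{\ell j})$ be the most frequent table among these arrays.

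By unique factorization, the number $\prod_{i\in G}\gamma_{Ki}$ determines, for every $\ell$, how often each digit occurs in layer $\ell$ of group $G$. So at most $(K!)^{KT}\le K^{K^2T}$ feasible arrays give the same point in Lemma 3.4. It follows that

$$|Z|\ge(L/K)^{K^2T}\,(KB_{K+1})^{-T}\,(KT+1)^{-KL}. \tag{3.7}$$

Now choose

$$K=\lceil\log n\rceil,\qquad L=\lfloor n/K^4\rfloor,\qquad T=\lfloor(1-3C_2/K)\,n/K^2\rfloor.$$

For large $n$ we have $KT\le n/K$ and $K^2L\log(3L)\le2n/K$. Hence the size (3.5) is at most $n$. Moreover,

$$K^2T=n-O(n/\log n),\qquad\log(L/K)=\log n-5\log\log n+O(1),$$

and the logarithms of the last two factors in (3.7) are $O(n)$ in absolute value. Therefore

$$\log|Z|\ge n\log n-5n\log\log n-O(n).$$

Since $n!\le n^n$, the result follows from Lemmas 3.2 and 3.3. □

Theorems 2.3 and 3.5 together prove (1.1).

**Corollary 3.6** *For every fixed $d\ge2$ we have $M_d(n)=(n!)^{1+o(1)}$. The same holds for the largest finite number of robust stationary points of a function of degree at most $d$.*

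In this construction, all robust stationary points except possibly one vertex lie in a single convex set of stationary points. This set is obtained by putting $v=ce$, setting the positive and auxiliary variables to zero, and leaving the $u_G$ free.

## 4 The affine case

In this section $f$ is affine, so $f(x)=Ax$ on $S^{n-1}$ for an $n\times n$ matrix $A$. We put

$$\kappa=n-\operatorname{rank}\,[A\ \ e].$$

In particular, $\kappa=0$ when $A$ is nonsingular.

Let $\Pi=(N_1,\dots,N_k)$ be an ordered partition of $N$. We say that $x$ has *pattern* $\Pi$ if its payoffs are constant on each block and strictly decrease from each block to the next. We call $\Pi$ *admissible* if every $X(\theta)$ contains a point with pattern $\Pi$. Let $P(\Pi)$ be the polytope of all $x\in S^{n-1}$ that vanish outside $N_1$ and whose payoffs are constant on each block and weakly decreasing along the blocks.

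The first lemma is the counterpart on the simplex of the result of Jansen [6].

**Lemma 4.1** *The set $\mathcal R(f)$ is the union of the polytopes $P(\Pi)$ with $\Pi$ admissible.*

Proof: A robust stationary point is a limit of $\theta_t$-robust points, which along a subsequence have one pattern $\Pi$. Then $\Pi$ is admissible, and the limit lies in $P(\Pi)$.

Conversely, let $\Pi$ be admissible, let $z\in P(\Pi)$, and let $x\in X(\theta)$ have pattern $\Pi$. The point $(1-\theta)z+\theta x$ also has pattern $\Pi$. It is $\theta$-robust because $z$ vanishes outside $N_1$. Now let $\theta\to0$. □

There may be more than $n!$ admissible patterns. The idea of the count is that a vertex of $P(\Pi)$ can be identified from far less information than $\Pi$. As long as the known ties leave much freedom, they force many further ties, and these can be specified cheaply.

For an unordered partition $\Lambda$ of $N$ with $|\Lambda|$ blocks, let

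$$U(\Lambda)=\{x\in R^n\mid(Ax)_i=(Ax)_j\text{ whenever }i,j\text{ lie in one block of }\Lambda\}.$$

Its equations are $y^TAx=0$, where $y$ ranges over the vectors summing to zero on every block. These vectors form a space of dimension $n-|\Lambda|$ and satisfy $y^Te=0$. On this space the map $y\mapsto y^TA$ has a kernel of dimension at most $\kappa$. Hence

$$\dim U(\Lambda)\le|\Lambda|+\kappa. \tag{4.1}$$

If $N_1$ is a block of $\Lambda$, we write $V(\Lambda)$ for the subspace of $U(\Lambda)$ on which all coordinates outside $N_1$ vanish.

**Lemma 4.2** *Let $\Lambda$ be a partition with a distinguished block $N_1$. There is an integer $\nu\ge0$, depending only on $A$, $\Lambda$ and $N_1$, with*

$$\nu\ge\dim V(\Lambda)-\kappa-1,$$

*and a family of at most $\binom n\nu^2$ partitions with the following property. For every admissible $\Pi$ that has first block $N_1$ and is refined by $\Lambda$, the family contains a partition $\Lambda'$ that refines $\Pi$, is refined by $\Lambda$, and has $|\Lambda|-\nu$ blocks.*

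Proof: Let $E$ consist of the least element of each block of $\Lambda$ other than $N_1$. Let $\xi_i$ be the $i$-th coordinate, regarded as a linear function on $U(\Lambda)$. Define $\nu$ as $|E|$ minus the rank of $\{\xi_i\mid i\in E\}$. These functions vanish on $V(\Lambda)$, so by (4.1) their rank is at most $|\Lambda|+\kappa-\dim V(\Lambda)$. Since $|E|=|\Lambda|-1$, the inequality for $\nu$ follows.

Let $\Pi$ be as in the statement, and write $\rho(i)=s$ if $i\in N_s$. For every $\theta$, the space $U(\Lambda)$ contains a positive point with $x_j\le\theta x_i$ whenever $\rho(j)>\rho(i)$. Consequently,

$$\xi_i\notin\operatorname{span}\{\xi_j\mid\rho(j)>\rho(i)\}. \tag{4.2}$$

Scan $E$ in order of nonincreasing $\rho$. Keep an index if its function is independent of those already kept. Let $F$ be the set of kept indices and let $D=E\setminus F$, so that $|D|=\nu$.

For $i\in D$, let $F_i\subseteq F$ be the set of indices with nonzero coefficient in the unique expression of $\xi_i$ in terms of $\{\xi_j\mid j\in F\}$. All elements of $F_i$ were scanned before $i$, so they satisfy $\rho(j)\ge\rho(i)$. By (4.2), at least one of them has $\rho(j)=\rho(i)$. Hence the last element of $F_i$ in the scan, denoted by $\beta(i)$, lies in the same block of $\Pi$ as $i$. Merge the block of $i$ with that of $\beta(i)$, for every $i\in D$. The resulting partition $\Lambda'$ refines $\Pi$ and has $|\Lambda|-\nu$ blocks.

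It remains to count the possible results. There are at most $\binom n\nu$ choices of $D$, and $D$ determines $F$ and all the sets $F_i$. Since $|F|\le n-\nu$, there are at most $\binom n\nu$ choices of the multiset $\{\beta(i)\mid i\in D\}$.

We claim that these two choices determine $\beta$. Let $\beta$ and $\beta'$ come from two scans with the same $D$ and the same multiset. Let $\tau(j)$ be the position of $j$ in the first scan. Since $\beta'(i)\in F_i$, we have $\tau(\beta'(i))\le\tau(\beta(i))$ for all $i\in D$. The sums of the two sides over $D$ are equal, so $\beta'=\beta$. □

Relation (4.2) is the usual link between orders of magnitude in a linear space and flags of flats of its matroid (see Ardila and Klivans [1]). The last step is the standard fact that a vertex of a Minkowski sum of simplices determines its summands (see Postnikov [10]).

**Theorem 4.3** *Let $n\ge3$ and $f(x)=Ax$. Then $\mathcal R(f)$ is a finite union of polytopes of dimension at most $\kappa$. The total number of distinct vertices of these polytopes, and hence the number of components of $\mathcal R(f)$, is at most*

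$$n^{2\kappa}(18\log n)^{2n}.$$

*In particular, if $A$ is nonsingular, then $\mathcal R(f)$ is finite and $|\mathcal R(f)|\le(18\log n)^{2n}$.*

Proof: Let $\Pi$ be admissible. Apply Lemma 4.2 with $\Lambda$ consisting of the blocks of $\Pi$. Then $\Lambda'=\Lambda$, so $\nu=0$ and $\dim V(\Lambda)\le\kappa+1$. Since $P(\Pi)$ lies in $V(\Lambda)\cap\{e^Tx=1\}$, its dimension is at most $\kappa$.

To count the vertices, put $s=\lceil n/\log n\rceil$. Start from the partition whose blocks are $N_1$ and singletons. As long as $\dim V(\Lambda)>s+\kappa$, replace $\Lambda$ by the partition $\Lambda'$ of Lemma 4.2. Every step has $\nu\ge s$, and therefore has at most

$$\binom n\nu^2\le(3n/\nu)^{2\nu}\le(3\log n)^{2\nu}$$

outcomes. The successive values of $\nu$ are positive and sum to less than $n$, so there are at most $2^n$ such sequences of values. There are also at most $2^n$ choices of $N_1$. As $\Pi$ varies, the process thus ends at no more than $4^n(3\log n)^{2n}$ pairs $(N_1,\Lambda)$.

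For a final pair, $P(\Pi)$ lies in the affine space $W=V(\Lambda)\cap\{e^Tx=1\}$, whose dimension is at most $s+\kappa-1$. A vertex of $P(\Pi)$ is the unique point of $W$ satisfying some $\dim W$ equations of the form $x_i=0$ or $(Ax)_i=(Ax)_j$. There are at most $n^2$ equations of this form. Each final pair therefore accounts for at most

$$n^{2(s+\kappa-1)}\le9^nn^{2\kappa}$$

vertices. Multiplying the two bounds and using Lemma 4.1 completes the proof. □

For large $\kappa$ the following bound is better.

**Theorem 4.4** *We have $M_1(n)\le(12n)^{n/2}$.*

Proof: By Lemma 4.1, every component of $\mathcal R(f)$ contains a vertex $z$ of some $P(\Pi)$. Let $I$ be the support of $z$. Then $z$ is the unique solution of the equations $e^Tx=1$, $x_i=0$ for $i\notin I$, and $(Ax)_i=(Ax)_j$ for all pairs $i,j$ that are tied at $z$.

All pairs within $I$ are tied. Keep those equations, and choose a minimal set of further ties that determines $z$. Each further tie lowers the dimension of the solution set, so there are at most $|I|-1$ of them. By minimality they form a forest after $I$ is contracted to a point, so there are also at most $n-|I|$ of them. Their number is thus less than $n/2$.

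The set $I$ and these ties determine $z$. The number of possibilities is at most

$$2^n\sum_{j\le n/2}\binom{n(n-1)/2}{j}\le2^n(3n)^{n/2}=(12n)^{n/2}.$$

□

## 5 Examples

We close with some illustrations and an application to games.

*Example 1.* Let $f(x)=(x_3,\ x_4,\ -x_1-2x_2,\ -2x_1-x_2)^T$ on $S^3$. Its matrix is nonsingular, and its stationary points form the edge $x_3=x_4=0$. At a $\theta$-robust point, $x_1>x_2$ implies $x_4\le\theta x_3$, which in turn implies $x_2\le\theta x_1$. The case $x_2>x_1$ is symmetric. So only the two endpoints and the midpoint of the edge can be robust. Normalizing $(1,\theta,\theta^2,\theta^3)$, $(\theta,1,\theta^3,\theta^2)$ and $(1,1,\theta,\theta)$ shows that all three are.

*Example 2.* For $f(x)=x$, the robust stationary points are the $2^n-1$ barycenters of the faces of $S^{n-1}$. Thus $M_1(n)\ge2^n-1$. We do not know whether $M_1(n)$ is bounded by an exponential function of $n$.

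*Example 3.* Let $f$ be the function of Theorem 3.5 and put $z(p)=f(p)-(p^Tf(p))e$. This function satisfies Walras' law and ranks its components as $f$ does. In the exchange model of [12, Section 5], it is an excess demand function, of degree at most three on the price simplex, with a finite set of $(n!)^{1-o(1)}$ robust equilibria.

Finally, recall that a mixed strategy profile of a finite game is $\theta$-proper if each player's strategy satisfies (1) and (2) of Definition 2.1 with respect to the payoffs of that player's pure strategies. Proper equilibria are the limits of such profiles as $\theta\to0$.

**Corollary 5.1** *There is a constant $C$ such that, for all large $n$, some $n\times n\times n$ game has a finite set of at least $n!/(C\log^5n)^n$ proper equilibria.*

Proof: Take $f$ from Theorem 3.5. Using $e^Tx=1$, write $f_i(x)=x^TQ_ix$. Let $x,y,z$ denote the mixed strategies of the three players, and put

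$$c(x)=\frac x2+\frac e{2n},\qquad\varphi(y)=2y-\frac en,$$

so that $\varphi(c(x))=x$. Pure strategy $i$ earns

- $\varphi(y)^TQ_i\,\varphi(z)$ for player 1;
- $g_i=z_i-c_i(x)$ for player 2;
- $h_i=c_i(x)-y_i$ for player 3.

These payoffs are affine in each opponent's strategy, so they define a finite game.

Consider a $\theta$-proper profile with $\theta<1/(2n)$, and write $c=c(x)$. Since $e^T(y-c)=0$,

$$(y-c)^Tg=\sum_i(y_i-c_i)(g_i-\max_jg_j).$$

If $g_i$ is not maximal, then $y_i\le\theta<c_i$. So this expression is positive unless $g$ is constant, in which case it is zero. The same holds for $(z-c)^Th$. But $(y-c)^Tg+(z-c)^Th=0$, so both $g$ and $h$ are constant. Their components sum to zero, and hence $y=z=c(x)$. The payoffs of player 1 are then $f(x)$, so $x$ is $\theta$-robust.

Conversely, $(x,c(x),c(x))$ is $\theta$-proper whenever $x$ is $\theta$-robust. The proper equilibria are therefore exactly the profiles $(x,c(x),c(x))$ with $x\in\mathcal R(f)$. □

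By Lemma 2.2, the Nash equilibria of any $n\times n\times n$ game form only $2^{O(n)}$ components.
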